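# Optimal Robustness of One-Shot Differentially Private Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple route to private and robust principal component analysis (PCA) is to release a bounded $U$-statistic, such as the multivariate Kendall's tau, once with Gaussian noise. In dimension $d$, the existing guarantee for this approach allows an outlier fraction of order $1/d$. We determine, up to logarithmic factors, the smallest contamination error that any such mechanism can achieve for elliptical data with a polynomially large sample. If a fraction $\alpha$ of the records is corrupted and each summand involves at most $r$ records, the optimal error is $\alpha d$ for $r=1$ and $\alpha\sqrt{d/(1+\alpha r)}$ for $2\le r\lesssim d/\log n$. The optimal breakdown point therefore jumps from $1/d$ to $1/\sqrt d$, stays there until $r\approx\sqrt d$, and then grows as $r/d$. For $r\ge4$, the center need not be known. The value $1/\sqrt d$ is attained by a closed-form correction of Kendall's tau, which estimates the square of the outliers' contribution and subtracts its square root. The same rates are minimax over all non-interactive locally private protocols with $r$ records per user.

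## 1 Introduction

Principal component analysis is routinely applied to data that are both sensitive and unreliable. Differential privacy (DP) limits what the output reveals about one record. Robustness limits the damage done by heavy tails and by a fraction of corrupted records.

Kim and Jung (2025) obtain both properties from one device. They average a bounded transformation of the pairwise differences, add Gaussian noise, and take eigenvectors. Their method builds on Han and Liu (2018) and Raymaekers and Rousseeuw (2019). It needs no moments and no estimate of the center, and one release provides every principal subspace.

Its tolerance to outliers, however, decreases quickly with the dimension. For the spherical transformation, the contamination term in their Theorem 3.4 is $\alpha$ times the effective rank, which can be of order $d$. This loss is real. Distant outliers in a direction $v$ add about $2\alpha vv^\top$ to a matrix whose eigenvalues may all be of order $1/d$.

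This paper asks how robust the approach can be made. We allow any bounded summands, any output dimension and any post-processing. The only structural parameter is the *order* $r$, the number of records that one summand may involve. Sign covariance matrices have order one, Kendall's tau has order two, and averages of estimators computed on subsamples (Nissim et al., 2007) have large order. For a fixed relative eigengap and up to logarithmic factors, the answer is as follows.

| Order | Minimax error, when below one | Breakdown point |
|---|---|---|
| $r=1$ | $\alpha d$ | $1/d$ |
| $2\le r\le\sqrt d$ | $\alpha\sqrt d$ | $1/\sqrt d$ |
| $\sqrt d\le r\lesssim d/\log n$ | $\min\{\alpha\sqrt d,\sqrt{\alpha d/r}\}$ | $r/d$ |

The table assumes a known center. From order four onward it also holds for an unknown center.

The upper bounds rest on one observation. Let $N$ be the contribution of the outliers to Kendall's tau. No test on a single spatial sign can isolate $N$. But $N^2$ is an average over *pairs* of outlying signs, weighted by their inner product, and a clean sign is nearly orthogonal to almost everything. The pairs with a large inner product therefore estimate $N^2$. Since $N$ is positive semidefinite, it can be recovered by a square root and subtracted.

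For the lower bound, we place the outliers in a random plane so that they cancel the low moments of a rotation of the leading eigenvector. A summand can see past this cancellation only if its other arguments locate the plane well enough. We bound how well they do so through log-concavity of the posterior distribution of the plane.

Algorithms with unrestricted access to the records can have dimension-free contamination error. Examples are the exponential-time private estimators of Liu et al. (2022) and Asi et al. (2023), and the non-private filters of Diakonikolas et al. (2023) and, for elliptical data, Novikov (2025). The recent private PCA algorithms of Gu et al. (2026) and Düngler and Sanyal (2026) are iterative and are analyzed without outliers. Chaudhuri et al. (2024) study how to privatize a given $U$-statistic. To our knowledge, the optimal contamination error of a single noisy $U$-statistic has not been determined before.

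Several of our tools have precedents. Moment matching in a hidden direction is due to Diakonikolas et al. (2017), and Dagan and Feldman (2020) used moment matching against non-interactive protocols. Queries involving several records were studied by Feldman and Ghazi (2017). Canonne et al. (2023) used the Gram matrices of small subsets to control outliers in mean testing.

Section 2 defines the estimators, and Section 3 states the upper and lower bounds. Proofs are collected in Appendix A.

### 1.1 Preliminaries on differential privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(x)\in E)\le e^\varepsilon\mathbb P(\mathcal M(x')\in E)+\delta$ for all events $E$ and all datasets $x,x'\in(\mathbb R^d)^n$ that differ in one record. Throughout, $0<\varepsilon<1$ and $0<\delta<1/2$.

**Definition 1.1.** A *one-shot mechanism of order $r$* outputs an arbitrary function of
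$$
Y=\sum_{I\subset\{1,\dots,n\},\ |I|\le r}h_I(x_I)+\sigma\zeta .
$$
Here the $h_I$ are bounded measurable maps into a Euclidean space of any dimension, $\zeta$ is standard Gaussian, and
$$
\sigma\ge\frac{2B\sqrt{2\log(1.25/\delta)}}{\varepsilon},\qquad B=\max_i\sum_{I\ni i}\sup\|h_I\| . \tag{1.1}
$$
The maps may be chosen at random, independently of the data.

The sum has sensitivity at most $2B$, so the mechanism is $(\varepsilon,\delta)$-DP (Dwork and Roth, 2014, Theorem A.1). The definition covers complete and incomplete $U$-statistics, averages over disjoint blocks, and the joint release of several such statistics. For Kendall's tau, (1.1) is the calibration of Kim and Jung (2025). Our estimators use equality in (1.1).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Matrix-valued summands in (1.1) are measured in $\|\cdot\|_F$. For symmetric $H$, the matrix $H_+$ is obtained by setting its negative eigenvalues to zero. The projection onto a subspace $E$ is $\Pi_E$, and $\Theta$ denotes the largest principal angle. The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants. We assume $d\ge2$ and $n\ge\max(d,4)$.

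## 2 Proposed methods

### 2.1 Self-corrected Kendall's tau matrix

Let $s_{ij}=(x_i-x_j)/\|x_i-x_j\|$, with a fixed unit vector used in case of a tie. Choose $\rho\ge1$, which serves as a lower bound on the effective rank, and put $\tau=8\sqrt{\log n/\rho}$. Define
$$
\widehat K=\operatorname{avg}\ s_{ij}s_{ij}^\top,\qquad
\widehat H=\operatorname{avg}\ \langle s_{ij},s_{kl}\rangle\,\mathbf 1\{|\langle s_{ij},s_{kl}\rangle|>\tau\}\,s_{ij}s_{kl}^\top , \tag{2.1}
$$
where the averages run over ordered tuples of distinct indices. Release both matrices with Gaussian noise, and let $\widehat K^*,\widehat H^*$ be the symmetrized noisy versions.

**Definition 2.1.** The *self-corrected Kendall's tau* is
$$
\widetilde K=\widehat K^*-(\widehat H^*_+)^{1/2}. \tag{2.2}
$$

This is a one-shot mechanism of order four, computable in polynomial time. The estimated principal subspace $\widetilde V_m$ is spanned by the $m$ leading eigenvectors of $\widetilde K$.

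### 2.2 Corrections of higher order

A larger block can reveal a group of outliers even when no pair among them is conspicuous. Let $r\ge4$, and let $\alpha$ be an upper bound on the corrupted fraction. For a large absolute constant $C_1$ and $C_2=6C_1^2$, suppose that $\rho\ge C_2\log^2n$, and set
$$
p=\min\Big\{\Big\lfloor\frac r2\Big\rfloor,\Big\lfloor\frac{\rho}{C_2\alpha\log n}\Big\rfloor\Big\},\qquad
q=\lceil4\alpha p+\log n\rceil,\qquad
\tau_1=C_1\sqrt{\frac{q\log n}{\rho}}\le1 .
$$

Let $S=(s_1,\dots,s_p)$ be a matrix with unit columns. Call $J\subset\{1,\dots,p\}$ *admissible* if $|J|\le q$ and
$$
\big|\|Sa\|^2-\|a\|^2\big|\le\tau_1\|a\|^2,\qquad \|\Pi_ESa\|\le\tau_1\|a\| \tag{2.3}
$$
hold with $E=\operatorname{span}(s_i:i\in J)$ for every $q$-sparse $a$ supported outside $J$. Take the first admissible $J$ in a fixed ordering, or $J=\emptyset$ if there is none, and define
$$
h(S)=\frac1{p(p-1)}\sum_{i\ne j\in J}\langle s_i,s_j\rangle\,s_is_j^\top . \tag{2.4}
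$$
The *block correction* uses (2.2), with $\widehat H$ replaced by the average of $h$ over the signs of $p$ disjoint ordered pairs of records. Its order is $2p\le r$.

We remove the need to know $\rho$ by the method of Lepski (1991). For each $\rho=1,2,4,\ldots$ up to $d$, let $\widetilde K_\rho$ use

- (a) no correction, if $\rho<C_2\log^2n$;
- (b) the correction (2.1), if $\rho\ge C_2\log^2n$ and $\alpha r<1$;
- (c) the block correction, otherwise.

All the required matrices are released together. With $C_3$ a large absolute constant, put
$$
e(\rho)=C_3\,\alpha\log^2n\,\big\{(\rho(1+\alpha r))^{-1/2}+\rho^{-1}\big\}.
$$
The *order-$r$ estimator* is $\widetilde K_{\hat\rho}$, where $\hat\rho$ is the largest $\rho$ such that $\|\widetilde K_\rho-\widetilde K_{\rho'}\|\le2e(\rho')$ for all $\rho'\le\rho$ in the grid.

*Remark 2.1.* If the center $\mu$ is known, use the signs of $x_i-\mu$ and replace $\lfloor r/2\rfloor$ by $r$. All orders are then halved, and the same proofs apply.

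## 3 Statistical efficiency and robustness

### 3.1 Model

The clean records are independent copies of $X=\mu+\Sigma^{1/2}Z$, where $Z$ is spherically symmetric and $\mathbb P(Z=0)=0$. No moments are assumed. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\Sigma$, and let $U_m$ be its leading $m$-dimensional eigenspace. The effective rank and the relative eigengap are
$$
\operatorname{er}(\Sigma)=\operatorname{tr}(\Sigma)/\lambda_1,\qquad \gamma_m=(\lambda_m-\lambda_{m+1})/\lambda_1 .
$$

In our upper bounds, an adversary sees the sample and replaces at most $\alpha n$ records, where $0<\alpha\le1$. Our lower bounds hold already in Huber's model, where the records are drawn independently from $(1-\alpha)P+\alpha Q$.

The sign of a clean difference has the law of $y/\|y\|$ with $y\sim N(0,\Sigma)$. Its second moment $K$ is the population Kendall's tau. The following bound requires no condition on the spectrum.

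**Proposition 3.1.** The matrix $K$ is diagonal in any eigenbasis of $\Sigma$, and its corresponding eigenvalues satisfy $\phi_m-\phi_{m+1}\ge\gamma_m/(3\operatorname{er}(\Sigma))$.

### 3.2 Error bounds for subspace recovery

**Theorem 3.2.** Let $\rho\le\operatorname{er}(\Sigma)$. With probability at least $0.99$, the self-corrected Kendall's tau satisfies, for all $m$ with $\gamma_m>0$,
$$
\sin\Theta(\widetilde V_m,U_m)\lesssim\frac{\operatorname{er}(\Sigma)}{\gamma_m}
\left\{\alpha\sqrt{\frac{\log n}{\rho}}+\sqrt{\frac{d\log n}{n}}+\Big(\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon}\Big)^{1/2}\right\}.
$$

When $\rho$ is comparable to the effective rank, the contamination term is $\alpha\sqrt{\operatorname{er}(\Sigma)\log n}/\gamma_m$. The uncorrected matrix has $\alpha\operatorname{er}(\Sigma)/\gamma_m$. Our other two terms are larger than those of Kim and Jung (2025), so the improvement concerns large samples, in which contamination dominates.

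**Theorem 3.3.** Let $r\ge4$ and
$$
n\ge(d/\alpha)^{C}\sqrt{\log(1/\delta)}/\varepsilon . \tag{3.1}
$$
With probability at least $0.99$, the order-$r$ estimator satisfies, for all $m$ with $\gamma_m>0$,
$$
\sin\Theta(\widetilde V_m,U_m)\lesssim\frac{\alpha\log^2n}{\gamma_m}\sqrt{1+\frac{\operatorname{er}(\Sigma)}{1+\alpha r}} .
$$

### 3.3 Limits of robustness against data corruption

The next theorem shows that these contamination terms cannot be improved beyond logarithmic factors. It places no restriction on computation or on the length of the release.

**Theorem 3.4.** Let $0<\alpha\le1/2$, $0<\gamma\le c$ and $1\le r\le cd/\log n$. Consider any one-shot mechanism of order $r$ that outputs a line $\widetilde V_1$.

1. There are $P=N(0,\Sigma)$ with $\gamma_1\ge\gamma$ and a distribution $Q$ such that, in Huber's model, with probability at least $1/3$,
$$
\sin\Theta(\widetilde V_1,U_1)\ge\min\left\{\frac16,\ \frac{c\,\alpha}{\gamma\log^{5/2}n}\sqrt{\frac d{1+\alpha r}}\right\}.
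$$
2. If $r=1$, the same holds for a centered elliptical $P$ with the bound $\min\{1/6,\ c\,\alpha d/(\gamma\log^2n)\}$.

The sample size enters only through its logarithm, so polynomially more data cannot compensate for a small order. For example, averaging a robust PCA algorithm over subsamples of size $d^{0.9}$ and adding noise cannot tolerate a constant fraction of outliers when $n$ is polynomial in $d$.

### 3.4 Minimax error and breakdown point

Consider Huber's model with $P$ elliptical, centered at zero and satisfying $\gamma_1\ge\gamma$. Let $\mathcal R_r(\alpha)$ be the infimum of those $t$ for which some mechanism of order $r$ has $\mathbb P(\sin\Theta(\widetilde V_1,U_1)>t)\le1/4$ for all such $P$ and all $Q$.

Kim and Jung (2025) note that the usual breakdown point is not defined for randomized mechanisms. We use the largest contamination level at which the direction remains estimable:
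$$
\alpha_r^*=\sup\{\alpha\le 1/2:\mathcal R_r(\alpha)\le1/10\}.
$$

**Corollary 3.5.** Under (3.1) and the conditions of Theorem 3.4, up to constants and powers of $\log n$,
$$
\mathcal R_1(\alpha)\approx\min\Big\{1,\frac{\alpha d}\gamma\Big\},\qquad
\mathcal R_r(\alpha)\approx\min\Big\{1,\frac\alpha\gamma\sqrt{\frac d{1+\alpha r}}\Big\}\quad(r\ge2).
$$
For fixed $\gamma,\varepsilon,\delta$ and $n$ a sufficiently large fixed power of $d$, it follows that
$$
\alpha_1^*\approx\frac1d,\qquad \alpha_r^*\approx\frac1{\sqrt d}+\frac rd\quad(r\ge2).
$$
For $r\ge4$, the same rates hold when the center is unknown.

These rates also govern a standard privacy model in which the form of the mechanism is unrestricted. Suppose that $n/r$ users hold $r$ records each. Each user sends one message, without interaction, through a channel that is $\varepsilon$-DP with respect to the user's whole block.

**Corollary 3.6.** Corollary 3.5 holds for the minimax error over all such protocols, with (3.1) replaced by $n\ge(d/\alpha)^C/\varepsilon^2$.

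Li et al. (2023) found that the costs of local privacy and contamination separate in each of their examples. For non-interactive PCA, local privacy multiplies the cost of contamination by a power of the dimension.

*Remark 3.1.* We have not optimized the logarithms or the exponent in (3.1). Evaluating (2.4) involves a search over subsets, and we do not know whether the breakdown point $r/d$ is attainable in polynomial time for $\sqrt d\ll r\ll d$. We also leave open the optimal error for orders two and three with an unknown center, and for orders above $cd/\log n$.

## References

Asi, H., Ullman, J. and Zakynthinou, L. (2023). From robustness to privacy and back. *ICML*.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Canonne, C., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing. *FOCS*.

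Chaudhuri, K., Loh, P.-L., Pandey, S. and Sarkar, P. (2024). On differentially private U statistics. *NeurIPS*.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.

Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.

Diakonikolas, I., Kane, D. M., Pensia, A. and Pittas, T. (2023). Nearly-linear time and streaming algorithms for outlier-robust PCA. *ICML*.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Düngler, J. and Sanyal, A. (2026). Optimal rates for adaptive private $k$-PCA. arXiv:2611.12419.

Dürre, A., Tyler, D. E. and Vogel, D. (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. *Statist. Probab. Lett.* 111.

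Dwork, C. and Roth, A. (2014). *The Algorithmic Foundations of Differential Privacy*. Now Publishers.

Feldman, V. and Ghazi, B. (2017). On the power of learning from $k$-wise queries. *ITCS*.

Gu, A., Kumar, S., Tian, K. and Yang, C. (2026). Gap-free streaming PCA beyond rank-one updates. arXiv:2609.26508.

Han, F. and Liu, H. (2018). ECA: High-dimensional elliptical component analysis in non-Gaussian distributions. *J. Amer. Statist. Assoc.* 113.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Kim, M. and Jung, S. (2025). Robust and differentially private principal component analysis. arXiv:2507.15232.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

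Li, M., Berrett, T. B. and Yu, Y. (2023). On robustness and local differential privacy. *Ann. Statist.* 51.

Liu, X., Kong, W. and Oh, S. (2022). Differential privacy and robust statistics in high dimensions. *COLT*.

Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.

Novikov, G. (2025). Nearly optimal robust covariance and scatter matrix estimation beyond Gaussians. arXiv:2502.06564.

Raymaekers, J. and Rousseeuw, P. (2019). A generalized spatial sign covariance matrix. *J. Multivariate Anal.* 171.

Rivlin, T. J. (1990). *Chebyshev Polynomials*, 2nd ed. Wiley.

Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102.

## Appendix A: Omitted proofs

In the proofs of the upper bounds, we normalize $\operatorname{tr}\Sigma=1$. Then $\lambda_1\le1/\rho$ and $\|\Sigma\|_F^2\le1/\rho$ whenever $\rho\le\operatorname{er}(\Sigma)$.

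### Proof of Proposition 3.1

Sign symmetry makes $K$ diagonal in an eigenbasis of $\Sigma$. Writing $\|y\|^{-2}=\int_0^\infty e^{-t\|y\|^2}dt$ gives the formula of Dürre et al. (2016),
$$
\phi_i=\int_0^\infty\frac{\lambda_i}{1+2t\lambda_i}\prod_j(1+2t\lambda_j)^{-1/2}\,dt .
$$
Subtracting and using $1+x\le e^x$, we obtain
$$
\phi_m-\phi_{m+1}\ge(\lambda_m-\lambda_{m+1})\int_0^\infty e^{-t(1+2\lambda_m+2\lambda_{m+1})}dt\ge\frac{\lambda_m-\lambda_{m+1}}3 .\qquad\blacksquare
$$

The Davis–Kahan inequality $\sin\Theta\le2\|\widetilde K-K\|/(\phi_m-\phi_{m+1})$ (Yu et al., 2015; Kim and Jung, 2025, Lemma A.1) now gives
$$
\sin\Theta(\widetilde V_m,U_m)\le6\operatorname{er}(\Sigma)\|\widetilde K-K\|/\gamma_m . \tag{A.1}
$$

### Proof of Theorem 3.2

Let $F^0$ and $F$ be the empirical laws of the signs of ordered pairs before and after corruption. Split $F=F_{\rm in}+F_{\rm out}$, where $F_{\rm out}$ comes from the pairs that contain a replaced record. Then $F_{\rm in}\le F^0$, and both $F_{\rm out}$ and $F^0-F_{\rm in}$ have mass at most $2\alpha$. Put
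$$
N=\int ss^\top dF_{\rm out},\qquad \omega=\sup_{\|v\|=1}F^0(|\langle s,v\rangle|>\tau).
$$

*Clean signs.* A $U$-statistic $U$ of order $j$ is an average of means of $\lfloor n/j\rfloor$ independent terms (Hoeffding, 1963). Suppose its kernel is an indicator with mean at most $3/n$. Then Jensen's inequality gives $\mathbb Ee^{\lfloor n/j\rfloor U}\le e^6$, and hence
$$
\mathbb P(U>t)\le e^{6-\lfloor n/j\rfloor t}. \tag{A.2}
$$

For $y\sim N(0,\Sigma)$, Laurent and Massart (2000, Lemma 1) show that each of the inequalities
$$
\|y\|^2\ge1-2\sqrt{t/\rho},\qquad \|y\|^2\le1+2\sqrt{t/\rho}+2t/\rho \tag{A.3}
$$
fails with probability at most $e^{-t}$. For a unit vector $v$ and $t\le1$, a clean sign therefore satisfies
$$
\mathbb P(|\langle s,v\rangle|>t)\le e^{-\rho/16}+2e^{-\rho t^2/4}\le3e^{-\rho t^2/16}.
$$
For $t>1$ the probability is zero. At $t=\tau/2$ it is thus at most $3/n$. Applying (A.2) on a $\tau/2$-net of the sphere gives $\omega\lesssim d\log n/n$, with probability at least $1-10^{-3}/n$.

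Also, $\mathbb E\|\int ss^\top dF^0-K\|_F^2\le2/n$, and
$$
\Big\|\int ss^\top d(F^0-F_{\rm in})\Big\|\le2\alpha\min(1,\tau^2)+\omega .
$$
Outside a further event of probability $10^{-3}$, which does not depend on $\rho$, we get
$$
\|\widehat K-N-K\|\le2\alpha\min(1,\tau^2)+C\sqrt{d\log n/n}. \tag{A.4}
$$

*The correction.* Let $H$ be the integral of the second kernel in (2.1) against $F\otimes F$. Two independent pairs of indices overlap with probability at most $4/n$, so $\|\widehat H-H\|\le8/n$. The terms of $H$ with an argument from $F_{\rm in}$ have total norm at most $2\omega$. Since
$$
N^2=\iint\langle s,s'\rangle\,ss'^\top\,dF_{\rm out}\,dF_{\rm out},
$$
every unit vector $v$ satisfies
$$
|v^\top(H-N^2)v|\le\tau\Big(\int|\langle s,v\rangle|\,dF_{\rm out}\Big)^2+2\omega\le2\alpha\tau\,v^\top Nv+2\omega .
$$

With probability at least $0.999$, both noise matrices have norm at most $C\sigma\sqrt d$. Put $a=\alpha\tau$ and $\beta=C(d\log n/n+\sigma\sqrt d)$. Then $G=\widehat H^*+(a^2+\beta)I$ satisfies
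$$
(N-aI)^2\preceq G\preceq(N+aI)^2+2\beta I\preceq\big(N+(a+\sqrt{2\beta})I\big)^2 .
$$
The square root is operator monotone, so $\|G^{1/2}-N\|\le a+\sqrt{2\beta}$. Comparing eigenvalues gives $\|G^{1/2}-(\widehat H_+^*)^{1/2}\|\le\sqrt{a^2+\beta}$. Together with (A.4), this yields
$$
\|\widetilde K-K\|\lesssim\alpha\tau+\sqrt\beta+\beta . \tag{A.5}
$$
The theorem is trivial when $\beta>1$. Otherwise it follows from (A.1), since $\sigma\lesssim\sqrt{\log(1/\delta)}/(n\varepsilon)$. ∎

### Proof of Theorem 3.3

We need a square-root bound under a weaker hypothesis.

**Lemma A.1.** Let $0\preceq N\preceq I$ and $a>0$. Suppose that $H$ is symmetric and $|v^\top(H-N^2)v|\le a\|Nv\|+a^2$ for every unit $v$. Then $\|H_+^{1/2}-N\|\lesssim a\log(2+1/a)$.

*Proof.* Put $G=H+2a^2I$ and $G_0=N^2+2a^2I$. For $t>0$,
$$
\pm(G-G_0)\preceq\eta(t)(G_0+t^2I),\qquad \eta(t)=\min\{3/4,\ 2a/t,\ (a+a^2)/t^2\}.
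$$
The first bound uses $2a\|Nv\|\le\|Nv\|^2+a^2$. The second is needed only for $t\ge a$ and uses $2t\|Nv\|\le\|Nv\|^2+t^2$. The third uses $\|N\|\le1$.

It follows that $G\succ0$ and
$$
\|(G+t^2I)^{-1}-(G_0+t^2I)^{-1}\|\le4\eta(t)/t^2 .
$$
The identity $\sqrt x=\frac2\pi\int_0^\infty\{1-t^2/(x+t^2)\}\,dt$ then gives
$$
\|G^{1/2}-G_0^{1/2}\|\lesssim\int_0^\infty\eta(t)\,dt\lesssim a\log(2+1/a).
$$
Finally, $G^{1/2}$ and $G_0^{1/2}$ are within $\sqrt2a$ of $H_+^{1/2}$ and $N$, respectively. ∎

We show that $\|\widetilde K_\rho-K\|\le e(\rho)$ for every $\rho\le\operatorname{er}(\Sigma)$ in the grid. All orders used are $O(d/\alpha)$. By (3.1), with probability at least $0.999$, all noise matrices are smaller than any prescribed fixed power of $\alpha/d$, provided $C$ is large enough. The terms of order $pd^2\log n/n$ and $p^2/n$ below are equally small.

In case (a), (A.4) and $\|N\|\le2\alpha$ give an error of $O(\alpha)\le e(\rho)$. Case (b) follows from (A.5). We turn to case (c).

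*Step 1: clean blocks.* For a subspace $E$ of dimension at most $q+1$, call a block *$E$-good* if (2.3) holds for all $q$-sparse $a$.

Fix $E$, and let $\mathsf Y$ have $p$ independent $N(0,\Sigma)$ columns. For a unit vector $a$, the vector $\mathsf Ya$ obeys (A.3). By Gaussian concentration,
$$
\|\Pi_E\mathsf Ya\|\le(\sqrt{q+1}+\sqrt{2t})/\sqrt\rho
$$
except with probability $e^{-t}$. Take $t=Cq\log n$ and a union bound over supports and $1/4$-nets. With probability at least $1-1/n$, every set $T$ of at most $q$ columns satisfies
$$
\|\mathsf Y_T^\top\mathsf Y_T-I\|+\|\Pi_E\mathsf Y_T\|\lesssim\sqrt{q\log n/\rho}.
$$
The right side is small when $C_1$ is large, so normalizing the columns changes it by at most a constant factor. Hence $p$ independent clean signs satisfy (2.3) with $\tau_1/2$ in place of $\tau_1$, with the same probability.

The projections $\Pi_E$ have a $\tau_1/4$-net in operator norm of size at most $(12/\tau_1)^{d^2}$. Apply (A.2) with $j=2p$ at each point of this net. Since $\|Sa\|\le\sqrt2\|a\|$, the strengthened inequalities at a net point imply (2.3) for all nearby $E$. Moreover, $p$ independent pairs of indices overlap with probability at most $2p^2/n$. Thus, with probability at least $1-10^{-3}/n$,
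$$
\sup_E\,(F^0)^{\otimes p}(\text{the block is not $E$-good})\le\beta_1:=C(pd^2\log n+p^2)/n . \tag{A.6}
$$

*Step 2: contaminated blocks.* Fix a clean sample satisfying (A.6), its corruption, and a unit vector $v$. We construct $S\sim F^{\otimes p}$ as follows.

Draw $S^0\sim(F^0)^{\otimes p}$, and let $O$ index the columns drawn from the part $F^0-F_{\rm in}$. Independently, draw $o_1,o_2,\ldots$ from the normalized $F_{\rm out}$, or from any law on the sphere if $F_{\rm out}=0$. Replace the columns in $O$ by $o_1,\dots,o_{|O|}$.

The subspace $E=\operatorname{span}(v,o_1,\dots,o_q)$ is independent of $S^0$. Also, $\mathbb P(|O|>q)\le e^{4\alpha p-q}\le1/n$. So, outside an event of probability $2\beta_1$, we have $|O|\le q$ and $S^0$ is $E$-good. On this good event $O$ is admissible, and therefore so is the selected set $J$.

Let $w=S^\top v$. Write $w_T$ for $w$ with the entries outside $T$ set to zero, and put
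$$
W(T)=\|Sw_T\|^2-\|w_T\|^2,\qquad t=p\|Nv\| .
$$
Then $W(J)=p(p-1)\,v^\top h(S)v$. Independence of the labeled columns gives
$$
\mathbb EW(O)=p(p-1)\|Nv\|^2,\qquad \mathbb E\|w_O\|^2\le t,\qquad \mathbb E\|Sw_O\|^2\le t^2+t . \tag{A.7}
$$

Put $T_0=J\cap O$, $T_1=J\setminus O$ and $T_2=O\setminus J$. For $i=1,2$,
$$
W(T_0\cup T_i)-W(T_0)=2\langle Sw_{T_0},Sw_{T_i}\rangle+W(T_i).
$$
Use the admissibility of $O$ for $i=1$ and that of $J$ for $i=2$. On the good event,
$$
|W(J)-W(O)|\le\tau_1\sum_{i=1}^2\big(2\|Sw_{T_0}\|\,\|w_{T_i}\|+\|w_{T_i}\|^2\big).
$$

Since $v\in E$, we have $\|w_{T_1}\|\le\tau_1$. Next,
$$
\|w_{T_2}\|^2=\langle v,Sw_{T_2}\rangle\le\|Sw_{T_2}\|\le\sqrt2\|w_{T_2}\|,
$$
so $\|w_{T_2}\|\le\min(\sqrt2,\|w_O\|)$. Finally, $\|Sw_{T_0}\|\le\|Sw_O\|+\sqrt2\|w_O\|$.

By (A.7) and the Cauchy–Schwarz inequality, the good event contributes at most
$$
2\tau_1(t+3\sqrt t)\big(\tau_1+\min(\sqrt2,\sqrt t)\big)+\tau_1^3+\tau_1t\lesssim\tau_1t+\tau_1^2
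$$
to $\mathbb E|W(J)-W(O)|$. Its complement contributes at most $4\beta_1p(p-1)$. Hence $H=\int h\,dF^{\otimes p}$ satisfies, for every unit $v$,
$$
|v^\top(H-N^2)v|\lesssim\frac{\tau_1}p\|Nv\|+\frac{\tau_1^2}{p^2}+\beta_1 .
$$

*Step 3: conclusion.* We have $\|\widehat H-H\|\le4p^2/n$ and $\tau_1/p\ge\alpha d^{-3/2}$. By (3.1), Lemma A.1 applies to $\widehat H^*$ with $a=C\tau_1/p$. Together with (A.4), it gives
$$
\|\widetilde K_\rho-K\|\lesssim(\tau_1/p+\alpha/\rho)\log n .
$$
If $p=\lfloor r/2\rfloor$, then $q\lesssim\alpha r\log n$, and so $\tau_1/p\lesssim\alpha\log n/\sqrt{\rho(1+\alpha r)}$. Otherwise $\tau_1/p\le1/p\lesssim\alpha\log n/\rho$. In both cases the error is at most $e(\rho)$.

The exceptional events have total probability less than $0.01$. Let $\rho^*$ be the largest grid value not exceeding $\operatorname{er}(\Sigma)$. Since $e$ is decreasing, $\rho^*$ passes the selection test. Hence $\hat\rho\ge\rho^*$ and $\|\widetilde K_{\hat\rho}-K\|\le3e(\rho^*)$. Now apply (A.1). ∎

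### Proof of Theorem 3.4

Let $k=\lceil C\log n\rceil$ with $C$ large, and let $\theta=4\gamma$. By the choice of $c$, we may assume that $\theta$ is small and that $d$ exceeds a large multiple of $kr$. Put
$$
L^2=\sqrt{\frac{d}{128k(1+\alpha r)}}\ \ \text{in part 1},\qquad L^2=\frac d4\ \ \text{in part 2},\qquad
\psi=\min\Big\{\frac\pi4,\frac{\alpha L^2}{4k^2\theta}\Big\}.
$$
It suffices to show that the error is at least $\psi/4$ with probability at least $1/3$.

Suppose first that $L^2<k^2\theta$, so that $\psi\le\alpha/4$. Take unit vectors $u_\pm$ whose angle has sine $\alpha/8$. By Pinsker's inequality, the laws $N(0,I+\theta u_\pm u_\pm^\top)$ are within $\alpha$ in total variation. Such laws have a common Huber contamination (Chen et al., 2018, proof of Theorem 5.1), which proves the claim.

From now on, assume $L^2\ge k^2\theta$, and let $e_\pm=(\cos\psi,\pm\sin\psi)$.

**Lemma A.2.** Let $\bar\xi$ be symmetric, with even moments at most those of $N(0,\theta)$. There are probability measures $Q_\pm$ on the disc $\{z\in\mathbb R^2:\|z\|\le L\}$ such that the two laws
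$$
\nu_\pm=(1-\alpha)\operatorname{Law}(\bar\xi e_\pm)+\alpha Q_\pm
$$
have the same moments up to degree $k$.

*Proof.* Let $f$ be a polynomial of degree at most $k$ with $|f|\le1$ on the disc, and let $f_j$ be its homogeneous parts.

By V. Markov's inequality, a univariate polynomial of degree at most $k$ bounded by one on $[-1,1]$ has $j$th coefficient at most $k^j/j!$ in absolute value. By Bernstein's inequality, differentiation increases the supremum norm of a trigonometric polynomial of degree $j$ by a factor of at most $j$. See Rivlin (1990) for both. Hence
$$
|f_j(e_+)-f_j(e_-)|\le2\psi j\,\frac{k^j}{j!\,L^j}.
$$
Odd degrees vanish in expectation. With $x=k^2\theta/L^2\le1$,
$$
|\mathbb Ef(\bar\xi e_+)-\mathbb Ef(\bar\xi e_-)|\le2\psi\sum_{l\ge1}\frac{2l\,x^l}{2^l\,l!}=2\psi xe^{x/2}\le\alpha .
$$
By the Hahn–Banach and Riesz theorems, $1-\alpha$ times this functional is represented by a signed measure $\chi$ on the disc with $|\chi|(\mathbb R^2)\le\alpha$. Its total mass is zero. Let $\alpha Q_+$ and $\alpha Q_-$ be the negative and positive parts of $\chi$, each completed to mass $\alpha$ by the same atom at zero. ∎

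*The construction for part 1.* Let $\xi\sim N(0,\theta)$, and apply Lemma A.2 to $\bar\xi=\xi\mathbf 1\{|\xi|\le L\}$. Put $\nu=\nu_+-\nu_-$. Let $A\in\mathbb R^{d\times2}$ have independent $N(0,1/d)$ entries, and let $g\sim N(0,I_d)$. Define
$$
P_\pm^A=(1-\alpha)N(0,\Sigma_\pm)+\alpha\int N(Az,I)\,Q_\pm(dz),\qquad \Sigma_\pm=I+\theta(Ae_\pm)(Ae_\pm)^\top ,
$$
and $\Delta^A=P_+^A-P_-^A$. A clean record has the form $\xi Ae_\pm+g$, and an outlier has the form $Az+g$.

**Lemma A.3.** Let $R\le kr$. Given $A$, let $X_1,\dots,X_R$ be independent, each with a prescribed one of the laws $P_\pm^A$. Every vector-valued $f$ with $\|f\|\le1$ satisfies
$$
\mathbb E\Big\|\int f(x,X_1,\dots,X_R)\,\Delta^A(dx)\Big\|^2\lesssim2^{-k}.
$$

*Proof.* Let $\mathcal F$ be generated by the records, the set $O$ of outliers among them, and their latent vectors $(z_j)_{j\in O}$. Let $R_\pm$ count the clean records of each type, and let $M_\pm=\sum X_jX_j^\top$ be the corresponding sums.

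The posterior density of $A$ given $\mathcal F$ is proportional to $e^{\langle b,A\rangle-V(A)}$, where $b=\sum_{j\in O}X_jz_j^\top$ and
$$
2V(A)=d\|A\|_F^2+\sum_{j\in O}\|Az_j\|^2+\sum_\pm\Big\{R_\pm\log(1+\|a_\pm\|^2)-\frac{a_\pm^\top M_\pm a_\pm}{1+\|a_\pm\|^2}\Big\},\qquad a_\pm=\sqrt\theta Ae_\pm .
$$

*A likely event.* We claim that
$$
\mathcal E=\{\|M_\pm\|\le18d,\ \|b\|_F\le d/(2L)\}\in\mathcal F
$$
has probability $1-O(2^{-k})$. We may assume $\|A\|\le2$, which fails with probability at most $e^{-cd}$. Then $\Sigma_\pm\preceq2I$. Since $R\le d$, the first bound is the standard estimate for the norm of a Gaussian matrix.

For the second bound, $|O|\le2\alpha R+k\le2k(1+\alpha r)$ except with probability $e^{-k}$. Hence
$$
\kappa:=\sum_{j\in O}\|z_j\|^2\le2k(1+\alpha r)L^2=\frac d{64L^2},
$$
and also $\kappa\le d$, because $k(1+\alpha r)\le2d$. Write $b=A\sum z_jz_j^\top+\sum g_jz_j^\top$. Gaussian concentration gives, except with probability $e^{-d/2}$,
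$$
\|b\|_F\le2\kappa+2\sqrt{\kappa d}\le4\sqrt{\kappa d}\le d/(2L).
$$

*The posterior on $\mathcal E$.* The functions $\log(1+\|a\|^2)$ and $a^\top Ma/(1+\|a\|^2)$ have Hessians bounded everywhere by $C$ and $C\|M\|$. Since $\theta$ is small, $\nabla^2V\succeq(d/2)I$.

By the Brascamp–Lieb inequality (1976), every linear tilt of $e^{-V}$ then has covariance at most $(2/d)I$. The mean of the tilt is therefore $(2/d)$-Lipschitz in $b$. It vanishes at $b=0$, because $V$ is even. So the posterior mean $\bar A$ satisfies
$$
\|\bar A\|_F\le1/L,\qquad \mathbb E[e^{\langle M,A\rangle}\mid\mathcal F]\le e^{\langle M,\bar A\rangle+\|M\|_F^2/d}\quad\text{for all }M.
$$

Let $A'$ be an independent posterior draw, and let $\|z\|,\|z'\|\le L$. Integrating first over $A'$ and then over $A$, we get
$$
\mathbb E\big[\mathbf 1\{\|A\|\le2\}\,e^{\pm4\langle Az,A'z'\rangle}\mid\mathcal F\big]\le\exp\Big(\frac{64L^4}d+4+\frac{16L^2}d\Big)\le C . \tag{A.8}
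$$

*Cancellation of low moments.* Since $\mathbb P(|\xi|>L)\le2e^{-k^2/2}$, we may replace $\Delta^A$ by $\int N(Az,I)\,\nu(dz)$ at a cost of $O(2^{-k})$. Let $D_A$ be the density of this signed measure with respect to $N(0,I)$ when $\|A\|\le2$, and let $D_A=0$ otherwise. For $\|A\|,\|A'\|\le2$, the inner product in $L^2(N(0,I))$ is
$$
\langle D_A,D_{A'}\rangle=\iint e^{\langle Az,A'z'\rangle}\,\nu(dz)\,\nu(dz') .
$$
The Taylor terms of degree at most $k$ integrate to zero. The remainder is at most $2^{-k}e^{2|\langle Az,A'z'\rangle|}$. By (A.8), the operator $\Gamma=\mathbb E[D_A\otimes D_A\mid\mathcal F]$ satisfies
$$
\|\Gamma\|^2\le\|\Gamma\|_{\rm HS}^2=\mathbb E[\langle D_A,D_{A'}\rangle^2\mid\mathcal F]\lesssim4^{-k}.
$$

Given $\mathcal F$, the coordinates $f_l$ of $f$ are fixed functions of $x$ with $\sum_l\|f_l\|_{L^2}^2\le1$. Hence
$$
\sum_l\mathbb E[\langle f_l,D_A\rangle^2\mid\mathcal F]\le\|\Gamma\|\lesssim2^{-k}.
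$$
On $\mathcal E^c$ and on $\{\|A\|>2\}$, use $\|\int f\,d\Delta^A\|\le2$. ∎

*Comparison of the releases.* Condition on the choice of the maps $h_I$, and rescale so that $\sigma=1$. Then $B\le1$ by (1.1). We change the laws of the records from $P_+^A$ to $P_-^A$ one at a time.

Given $A$ and all records but the $i$th, the release is a fixed translate of $w(X_i)+\zeta$, where $w=\sum_{I\ni i}h_I$. By the Cauchy–Schwarz inequality, the squared $L^1$ distance between its two conditional laws is at most
$$
\iint e^{\langle w(x),w(x')\rangle}\Delta^A(dx)\Delta^A(dx')=\sum_{j\ge1}\frac1{j!}\Big\|\int w^{\otimes j}\,d\Delta^A\Big\|^2 . \tag{A.9}
$$

Because $B\le1$, the function $w^{\otimes j}$ is a convex combination, with fixed weights, of functions of norm at most one. Each of these involves at most $jr$ other records. By Jensen's inequality and Lemma A.3, the terms of (A.9) with $j\le k$ have total expectation $O(2^{-k})$. The remaining terms sum to at most $4\sum_{j>k}1/j!\lesssim2^{-k}$.

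Summing over $i$, the two joint laws of $(A,Y)$ are within $Cn2^{-k/2}\le0.05$ in total variation.

With probability at least $0.9$, both singular values of $A$ lie in $[0.9,1.1]$. On this event, both $\Sigma_\pm$ have $\gamma_1\ge\gamma$, and the sine of the angle between $Ae_+$ and $Ae_-$ is at least
$$
(0.81/1.21)\sin2\psi\ge\psi/2 .
$$
No line has error below $\psi/4$ for both. Averaged over the two signs, the probability that this event occurs and the error is at least $\psi/4$ is therefore at least $(0.9-0.1)/2>1/3$. Some fixed $A$ in the event and some sign attain this probability. This proves part 1.

*Part 2.* Let the clean law be that of $e^U(\xi Ae_\pm+g)$, where $U$ is independent and uniform on $[0,n^2]$. It is elliptical with dispersion $\Sigma_\pm$. Put
$$
x_z=Az+\sqrt{1-\|z\|^2/d}\;g,\qquad \tilde\xi=\frac{\xi}{\sqrt{1+\xi^2/d}} .
$$
Then $\xi Ae_\pm+g=\sqrt{1+\xi^2/d}\;x_{\tilde\xi e_\pm}$. The scalar factor can be absorbed into $e^U$ at a total variation cost of at most $\theta/n^2$ per record.

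Apply Lemma A.2 to $\bar\xi=\tilde\xi\mathbf 1\{|\tilde\xi|\le L\}$, and let the outliers be $e^Ux_z$ with $z\sim Q_\pm$. At a total cost below $0.05$, we may replace the two record laws by those of $e^Ux_z$ with $z\sim\nu_\pm$. Write $\Delta^A$ for their difference.

For $\|f\|\le1$, let $\bar f(x)=\mathbb E_Uf(e^Ux)$, with Hermite components $\bar f_j$. When $A$ is averaged out and independent copies of $g$ are used, $x_z$ and $x_{z'}$ are jointly Gaussian. Each is standard, and their cross-covariance is $(\langle z,z'\rangle/d)I$. Mehler's formula gives
$$
\mathbb E\Big\|\int f\,d\Delta^A\Big\|^2=\sum_j\|\bar f_j\|_{L^2}^2\iint\Big(\frac{\langle z,z'\rangle}d\Big)^j\nu(dz)\,\nu(dz')\le4\cdot4^{-k},
$$
since the terms with $j\le k$ vanish and $L^2=d/4$.

When $r=1$, the function $w$ in (A.9) involves no other record. This bound thus replaces Lemma A.3, and the rest of the argument is unchanged. ∎

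### Proofs of Corollaries 3.5 and 3.6

Under (3.1), a Huber sample contains at most $2\alpha n$ outliers with probability at least $0.99$. For $r\ge2$, the upper bound follows from Theorem 3.3 and Remark 2.1, using $\operatorname{er}(\Sigma)\le d$ and $1+\alpha r\le2d$. For $r=1$, the uncorrected sign covariance has error $O(\alpha)$ by (A.4), and (A.1) applies.

Theorem 3.4 gives the lower bounds. Setting the rates equal to a constant and solving for $\alpha$ gives the breakdown points.

For the local upper bound, each user evaluates the same kernels on their own records and adds Laplace noise calibrated to the $\ell_1$ diameter of the range. Let $F^0$ and $F$ now be the population laws of a clean and a contaminated sign. The bounds on $\omega$ and in (A.6) hold directly for these laws.

If $n\ge(d/\alpha)^C/\varepsilon^2$, Chebyshev's inequality shows that, with probability at least $0.99$, the averaged messages are within any prescribed fixed power of $\alpha/d$ of the corresponding integrals. The proofs of Theorems 3.2 and 3.3 then apply.

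For the local lower bound, let $f_y(x_1,\dots,x_r)\le e$ be the density at $y$ of a user's message, relative to the message law for a fixed reference block. Changing one record from $P_+^A$ to $P_-^A$ changes the joint law of $A$ and the messages, in total variation, by at most
$$
\mathbb E_y\,\mathbb E\Big|\int f_y\,d\Delta^A\Big|\lesssim2^{-k/2}.
$$
Here $y$ follows the reference law, and the inequality is Lemma A.3, or its replacement in part 2 when $r=1$. Summing over the $n$ records and concluding as in Theorem 3.4 completes the proof. ∎
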